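# A Short Analysis of Active Learning with Covers

Claude

*Autonomous unpublished manuscript*

[The manuscript *Active Learning with Covers*, cited as [Covers 14], gives an error bound (its Theorem 5) and derives a label bound from it (its Theorem 8). This note replaces its four-lemma error analysis by one inequality, used twice.

The error bound is proved for the original algorithm, with the original constant 8. The manuscript leaves its deviation bound $F$ as a placeholder and suggests three choices. The proof covers all three: cardinality, VC dimension, and Pollard's bound whenever that is a valid Rademacher bound. Some restriction is necessary, since the theorem fails for an arbitrary uniform convergence bound $F$.

The label bound is false as printed. I prove it for the original algorithm under the two premises that the manuscript uses without proof. I also prove it without those premises after two small changes to the elimination rule. Section 2.5 gives the counterexamples. I know of no other analysis of this algorithm; earlier ideas are credited in Section 2.1.]

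## 1 Definitions

**Data and hypotheses**: Labeled examples $(x,y)\in\mathcal X\times\{-1,+1\}$ are i.i.d., with marginal $\mathcal D$ on $\mathcal X$. A label is seen only if it is queried. The class $\mathcal H$ is finite, and $h^*$ minimizes $\operatorname{err}(h)=\Pr(h(x)\ne y)$ over $\mathcal H$. Put $\nu=\operatorname{err}(h^*)$ and $\mathcal H_\alpha=\{h\in\mathcal H:\operatorname{err}(h)\le\nu+\alpha\}$.

**Covers**: Let $\rho(h,g)=\Pr(h(x)\ne g(x))$, with closed balls $B(h,r)\subseteq\mathcal H$. A set $W\subseteq V$ is an $\epsilon$-cover of $V$ if every member of $V$ is within $\epsilon$ of a member of $W$. A smallest one is written $\operatorname{cov}(\epsilon,V)$, and its size is $\mathcal N(\epsilon,V)$.

**Disagreement**: $DIS(W)$ is the set of points on which $W$ is not unanimous. The disagreement coefficient is $\theta=\sup_{r>0}\Pr(DIS(B(h^*,r)))/r$.

**Rademacher averages**: For $U\subseteq\mathcal H$, let
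$$\mathcal R_m(U)=\mathbb E\max_{u\in U}\frac1m\sum_{j=1}^m\sigma_ju(x_j),$$
where the $x_j\sim\mathcal D$ and the uniform signs $\sigma_j$ are all independent.

### 1.1 Role of Unlabeled Data

As in [Covers 14], only labels are charged. Quantities determined by $\mathcal D$, such as distances, covers and the masses of disagreement regions, are treated as known.

## 2 Disagreement-Based Active Learning with Covers

### 2.1 Outline and Motivation

The algorithm belongs to the family of [Cohn, Atlas, Ladner 94], [Balcan, Beygelzimer, Langford 06] and [Dasgupta, Hsu, Monteleoni 07]. In each epoch it queries where an $\epsilon$-cover of the version space disagrees, gives each hypothesis a score $s(h)$, and removes those whose scores are far above the minimum.

The analysis rests on the inequality
$$0\le\operatorname{err}(h)-\operatorname{err}(h^*)\le s(h)-s(h^*)+3\epsilon .$$
It shows that no hypothesis scores much better than $h^*$, so $h^*$ survives. It also shows that a hypothesis scoring about as well as $h^*$ has small error.

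The proof in [Covers 14] goes through the empirical error on the whole sample, including the labels never seen. It uses a conditional disagreement estimate, a tail bound for the unqueried examples, two consecutive covers, and a case analysis for a proxy of $h^*$. All of these become unnecessary if the unqueried region is handled in expectation, before any sampling.

The ingredients are familiar. The closest idea is in [Zhang, Chaudhuri 14], who leave a region unqueried if one prediction there is close to every surviving hypothesis. The unanimous vote of a cover is such a prediction. Elimination in epochs with Rademacher bounds appears in [Koltchinskii 10]. The repaired rule evaluates only the members of a cover, as [Benedek, Itai 91] do in passive learning. The label count is the standard argument of [Hanneke 07], which [Covers 14] also uses.

### 2.2 Preliminaries

Fix $\gamma,\delta\in(0,1/2]$. Let $n=\lceil\log_2(1/\gamma)\rceil$ and $\epsilon_i=2^{-i}$. Let $F(V,\delta,m)$ be a deterministic function for which the stopping rule (1) below can always be met. The original and repaired algorithms differ only in a map $\pi_i$ and a number $q_i$.

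> **Agnostic CAL with Covers.** Start with $V_0=\mathcal H$. For $i=0,\dots,n-1$:
>
> 1. Set $W_i=\operatorname{cov}(\epsilon_i,V_i)$, $D_i=DIS(W_i)$ and $N_i=\mathcal N(\epsilon_{i+1},V_i)$.
> 2. Let $m_i$ be the least $m\ge1$ such that
> $$3\sqrt{\frac{\log(4N_i/\delta)}{m}}+2F(V_i,\delta/2,m)\le4\epsilon_i ,\tag{1}$$
> and write $F_i=F(V_i,\delta/2,m_i)$.
> 3. Draw $m_i$ fresh examples and query those in $D_i$, obtaining a labeled sample $L_i$. For $h\in V_i$, let $s_i(h)$ be the number of mistakes of $\pi_ih$ on $L_i$, divided by $m_i$.
> 4. Set $V_{i+1}=\{h\in V_i:s_i(h)-\min_{g\in V_i}s_i(g)\le T_i\}$, where
> $$T_i=2F_i+\frac{\epsilon_i}{q_i}+\sqrt{\frac{\log(2|W_i|/\delta)}{2m_i}} .$$
>
> Return any member of $V_n$.
>
> **Algorithm 1** (that of [Covers 14]): $\pi_ih=h$ and $q_i=\Pr(x\notin D_i)$, with $\epsilon_i/0=\infty$.
>
> **Algorithm 2** (repaired): $\pi_ih$ is a member of $W_i$ nearest to $h$, chosen before sampling, and $q_i=1$.

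Three classical facts will be used. Here $z_1,\dots,z_m$ are i.i.d.

- *Symmetrization* (see [Bartlett, Mendelson 02]). For a finite class of bounded functions $f$,
$$\mathbb E\max_f\Big(\mathbb Ef-\frac1m\sum_jf(z_j)\Big)\le2\,\mathbb E\max_f\frac1m\sum_j\sigma_jf(z_j).$$
- *Bounded differences* [McDiarmid 89]. If changing one $z_j$ changes $Z(z_1,\dots,z_m)$ by at most $c$, then $\Pr(Z>\mathbb EZ+t)\le e^{-2t^2/(mc^2)}$.
- *Finite classes* [Massart 00]. If $U$ induces at most $G$ labelings on any $m$ points, then $\mathcal R_m(U)\le\sqrt{2\log(G)/m}$.

Call $F$ **admissible** if, in every epoch,
$$\text{(A)}\quad F_i\ge2\mathcal R_{m_i}(\pi_iV_i)+3\sqrt{\frac{\log(2/\delta)}{m_i}},\qquad\qquad\text{(B)}\quad F_i\ge\epsilon_i .$$
For Algorithm 1, (A) is the Rademacher form of $F$ from Section 2.2.1 of [Covers 14], with a deterministic bound on the Rademacher term. Since $|W_i|\le N_i$, conditions (B) and (1) give
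$$F_i\le2\epsilon_i\qquad\text{and}\qquad3\epsilon_i\le T_i\le4\epsilon_i+\epsilon_i/q_i .\tag{2}$$

#### 2.2.1 Notes on $F$ and $\delta$

The choices suggested in [Covers 14] all have the form
$$F(V_i,\delta,m)=2\alpha+2\sqrt{\frac{2\log G}{m}}+3\sqrt{\frac{\log(1/\delta)}{m}},$$
with the following parameters.

- *Cardinality*: $\alpha=0$ and $G=|V_i|$.
- *VC dimension $v$*: $\alpha=0$ and $G=\sum_{k\le v}\binom mk$, Sauer's bound on the number of labelings of $m$ points.
- *Pollard*: $\alpha>0$ and $G=\mathcal N(\alpha,V_i)$.

For its label bound, the manuscript takes Pollard's choice with $\alpha=\epsilon_{i+1}$ and $G=N_i$. Call this $F^{\rm cov}$. It plainly satisfies (B). For Algorithm 2 it also satisfies (A), by Massart's bound and $|\pi_iV_i|\le N_i$. Since $F^{\rm cov}(V_i,\delta/2,m)\le\epsilon_i+6\sqrt{\log(4N_i/\delta)/m}$, it gives
$$m_i\le\left\lceil\frac{225}{4\epsilon_i^2}\log\frac{4N_i}{\delta}\right\rceil.\tag{3}$$

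For Algorithm 1, Massart's bound gives (A) for the cardinality and VC choices. For Pollard's choice, (A) is an assumption. The manuscript marks this step as approximate, because Pollard's inequality concerns empirical covering numbers.

Condition (B) holds for all three choices. To check this, drop the index $i$ and suppose that $F<\epsilon$ at $m=m_i$. Then $\alpha<\epsilon/2$, $m\ge7$ and $\log G<m\epsilon^2/8$. It follows that $G\ge N$, which needs an argument only in the VC case. There, if $N>G$, a maximal packing contains $G+1$ hypotheses at pairwise distances above $\epsilon/2$. A random $m$-sample separates them all with probability at least $1-G^2e^{-m\epsilon/2}>0$, contradicting Sauer's bound. Hence
$$mF^2\ge8\log N+9\log(2/\delta)\ge4\log(4N/\delta),$$
and the left side of (1) is below $3.5\epsilon$. Passing to $m-1$ multiplies it by at most $\sqrt{7/6}<8/7$, contradicting the minimality of $m$.

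As in [Covers 14], $\delta$ is a failure probability per epoch. To obtain total failure probability $\delta$, run the algorithm with $\delta/n$.

### 2.3 Analysis: Generalization Error

**Lemma 1.** *Run either algorithm with an admissible $F$. Condition on the history before epoch $i$, and suppose $h^*\in V_i$. With probability at least $1-\delta/2$, every $h\in V_i$ satisfies*
$$\operatorname{err}(h)-\operatorname{err}(h^*)\le s_i(h)-s_i(h^*)+3\epsilon_i .\tag{4}$$

*Proof.* Drop the index $i$, and let $R(h)=\mathbb E\,s(h)=\Pr(x\in D,\ \pi h(x)\ne y)$.

Given $h\in V$, let $w\in W$ be its nearest cover element, so that $\pi h\in\{h,w\}$. Consider the classifier equal to $\pi h$ on $D$ and to $w$ off $D$. It can differ from $h$ only where $w$ does, which has probability at most $\epsilon$. Its error is $R(h)+c$, where $c=\Pr(x\notin D,\ w(x)\ne y)$. The number $c$ is the same for all $h$, because $W$ is unanimous off $D$. Thus
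$$|\operatorname{err}(h)-R(h)-c|\le\epsilon\qquad\text{for all }h\in V.$$
Applying this to $h$ and $h^*$ reduces (4) to $Z\le\epsilon$, where
$$Z=\max_{h\in V}\big(R(h)-s(h)\big)-\big(R(h^*)-s(h^*)\big).$$

The $h^*$ term has mean zero. Symmetrize the maximum, write $\mathbf 1(u(x)\ne y)=(1-yu(x))/2$, and absorb $-y_j$ into $\sigma_j$. This gives
$$\mathbb EZ\le\mathbb E\max_{u\in\pi V}\frac1m\sum_{j:\,x_j\in D}\sigma_ju(x_j)\le\mathcal R_m(\pi V).$$
The last step is Jensen's inequality over the signs of the points outside $D$. One example changes $Z$ by at most $2/m$. So by bounded differences, (A) and (2), with probability at least $1-\delta/2$,
$$Z\le\mathcal R_m(\pi V)+\sqrt{\frac{2\log(2/\delta)}{m}}\le\frac F2\le\epsilon .\qquad\blacksquare$$

For Algorithm 1, the next statement contains Theorem 5 of [Covers 14].

**Theorem 2.** *Run either algorithm with an admissible $F$. With probability at least $1-n\delta/2$, in every epoch $i$ we have $h^*\in V_{i+1}$ and*
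$$\max_{h\in V_{i+1}}\operatorname{err}(h)-\operatorname{err}(h^*)\le7\epsilon_i+\frac{\epsilon_i}{q_i}\le\frac{8\epsilon_i}{q_i}.$$

*Proof.* Suppose $h^*\in V_i$ and (4) holds. The left side of (4) is nonnegative, so $s_i(h^*)-s_i(h)\le3\epsilon_i\le T_i$ for every $h\in V_i$. Hence $h^*\in V_{i+1}$.

Every $h\in V_{i+1}$ has $s_i(h)-s_i(h^*)\le T_i$. By (4) and (2), its excess error is at most $T_i+3\epsilon_i\le7\epsilon_i+\epsilon_i/q_i$.

Induct from $h^*\in V_0$, losing probability at most $\delta/2$ in each epoch. ∎

For Algorithm 2, $F^{\rm cov}$ is always admissible and $q_i=1$. This gives the conclusion of Corollary 6 of [Covers 14] in every epoch, with no condition on $\theta$.

**Corollary 3.** *Run Algorithm 2 with $F^{\rm cov}$. With probability at least $1-n\delta/2$, $V_{i+1}\subseteq\mathcal H_{8\epsilon_i}$ in every epoch. In particular, the output has excess error at most $16\gamma$.*

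### 2.4 Analysis: Label Complexity

**Theorem 4.** *Let $F=F^{\rm cov}$ and $\theta<\infty$. Each of the following holds with probability at least $1-n\delta$, for any $d$ such that $\max_iN_i\le2^d$ on the run.*

*(a) The total number of labels queried by Algorithm 2 is*
$$\mathcal O\left(\theta\,\frac{\nu+\gamma}{\gamma^2}\left(d+\log\frac1\delta\right)\right),\tag{5}$$
*with an absolute implied constant.*

*(b) If (A) holds for Algorithm 1, then (5) bounds the total number of labels it queries in the epochs $i\ge1$ with $q_{i-1}\ge1/2$.*

*Proof.* If all hypotheses are at distance zero from $h^*$, then almost surely nothing is queried. Otherwise $\theta\ge1$.

On the event of Theorem 2, every epoch being counted has $V_i\subseteq\mathcal H_{32\epsilon_i}$; for $i=0$ this is trivial. Since $\rho(h,h^*)\le\operatorname{err}(h)+\nu$, it follows that
$$\Pr(D_i)\le\theta(2\nu+32\epsilon_i).$$

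Given the history, $|L_i|$ is binomial with mean $\mu_i=m_i\Pr(D_i)$, so $\mathbb Ee^{|L_i|}\le e^{2\mu_i}$. By Markov's inequality, $|L_i|\le2\mu_i+\log(2/\delta)$ except with probability $\delta/2$. With (3), this gives
$$|L_i|=\mathcal O\left(\theta\,(4^i\nu+2^i)\left(d+\log\frac1\delta\right)\right).$$
Sum the two geometric series, using $2^{n-1}<1/\gamma$. ∎

Theorem 8 of [Covers 14] claims (5) with an extra factor $\log(1/\gamma)$, and counts only the epochs $i\ge2+\log_2\theta$. Replacing $\delta$ by $\delta/n$ in (5) costs a factor $\mathcal O(1+\log n)$, which is within that allowance.

The manuscript's proof takes two things for granted: that $F^{\rm cov}$ is a valid Rademacher bound, and that $q_i\ge1/2$ for $i\ge1+\log_2\theta$ (its footnote 4). Under these premises, part (b) gives its theorem. Part (a) needs neither premise and also counts the early epochs.

### 2.5 Why the Qualifications Are Needed

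The proofs above do not use this section. In each example all labels are $+1$, and a hypothesis is identified with the set on which it errs. The parameter $\delta$ is fixed.

The first two examples show that neither change in Algorithm 2 suffices alone. Both use $F^{\rm cov}$ with $\gamma=2^{-n}\to0$, and both have $\nu=0$, $d=1$ and $\theta\le2$. Theorem 8 of [Covers 14] would therefore give $\mathcal O(\gamma^{-1}\log(1/\gamma))$ labels. By (1), the last epoch draws $\Omega(\gamma^{-2})$ examples. To refute the bound, it is enough to show that $\Pr(D_{n-1})>1/2$ on every run.

**Example 1: the denominator can prevent all elimination.** Take two points $a,b$ of masses $1-\gamma$ and $\gamma$. Let $\mathcal H=\{\emptyset,\{a\}\}$, and use $q_i=\Pr(x\notin D_i)$ with either choice of $\pi_i$.

Scores lie in $[0,1]$ and $T_0\ge1$, so epoch $0$ removes nothing. Inductively, each later epoch has $W_i=\mathcal H$, $q_i=\gamma$ and $T_i\ge\epsilon_i/\gamma>1$, and also removes nothing. Thus $\Pr(D_{n-1})=1-\gamma$.

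Here $F^{\rm cov}$ is admissible, since $N_i=|V_i|=2$. A hypothesis of excess error $1-\gamma$ survives to the end, so Corollary 6 of [Covers 14] fails as well.

**Example 2: a class with small covers can overfit.** This is a finite version of the familiar example of learnability without uniform convergence. Use $\pi_ih=h$ with either choice of $q_i$. Let $k$ be the sum over all epochs of the bound (3) with $N_i=2$. Let $\mathcal D$ be uniform on a set $\mathcal X$ of $2k/\gamma$ points, and take
$$\mathcal H=\{\emptyset\}\cup\{\mathcal X\setminus A:|A|\le k\}.$$

The hypotheses other than $h^*=\emptyset$ are within $\gamma$ of one another and more than $1/2$ from $h^*$. Hence $N_i\le2$, $\theta\le2$, and the run draws at most $k$ points.

Let $A$ be the set of all points drawn. Both $h^*$ and $\mathcal X\setminus A$ score zero in every epoch, so both survive. For $i\ge1$, the cover $W_i$ must then contain $h^*$ and another hypothesis. Thus $\Pr(D_i)>1/2$.

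**Example 3: the error bound can fail without (B).** Run Algorithm 1 with
$$F(V,\delta,m)=2\mathcal R_m(V)+3\sqrt{\log(1/\delta)/m}.$$
This satisfies (A). By symmetrization and bounded differences, it is also a uniform convergence bound in the sense of Equation (1) of [Covers 14].

Let $\epsilon=\epsilon_i$ with $i\to\infty$, and put $K=1/(4\epsilon)$ and $\gamma=2^{-i-9}$. Take points $a,b,b',c$ of masses $\epsilon,\ \epsilon/2,\ \epsilon/2,\ 1.4\epsilon$, and points $e_1,\dots,e_K$ of mass $\epsilon$ each. One further point carries the remaining mass, which exceeds $1/2$. The hypotheses are
$$h^*=\{c\},\quad g=\{a,b\},\quad g'=\{a,b'\},\quad w=\{a,c\},\quad w_j=\{a,c,e_j\}\ \ (1\le j\le K).$$

All lie within $2\epsilon$ of $w$. So before epoch $i$ the covers are singletons, and nothing is queried or removed. At scale $\epsilon$ the smallest covers are $\{w,g\}$ and $\{w,g'\}$. By symmetry take the first, so that $D_i=\{b,c\}$.

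All pairwise distances are at least $\epsilon$, so $N_i=K+4\to\infty$, and (1) forces $m_i^{-1/2}=o(\epsilon)$. Centering the Rademacher sums at $w$ and bounding their maximum by their Euclidean norm gives
$$\mathcal R_m(\mathcal H)\le\Big(\frac4m\sum_{h\in\mathcal H}\rho(h,w)\Big)^{1/2}=\mathcal O(m^{-1/2}).$$
Therefore $T_i=(1+o(1))\epsilon$.

However, $s_i(g')=0$, while $s_i(h^*)$ has mean $1.4\epsilon$ and standard deviation $o(\epsilon)$. So $h^*$ is removed with probability tending to one. Every other hypothesis has excess error at least $\epsilon/10$. Since $q_{i+8}\ge1/2$, this contradicts the claimed bound $8\epsilon_{i+8}/q_{i+8}\le\epsilon/16$.

The corresponding gap in [Covers 14] is the last step of its Lemma 4. Replacing a minimum over $W_i$ by a minimum over $V_i$ can increase the empirical excess error of $h^*$, whereas that step needs the opposite inequality. Lemma 1 above compares $h^*$ with all of $V_i$ directly.
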